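\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sss}{\mathbb{S}}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\sffamily A short proof of the directional asymptotics\\
of Fej\'er monotone sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauschke, Krishan Lal, and Wang proved that, for a strongly convergent Fej\'er
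monotone sequence in a Hilbert space, all weak cluster points of the normalized
steps and of the normalized errors lie in a polar cone. We deduce both assertions
at once, in a few lines, from the fact that a ball lies on one side of each of its
tangent hyperplanes. The only tool is the Cauchy--Schwarz inequality. The argument
carries over to normed spaces with a continuous duality mapping, and an example
shows that the strong convergence it uses cannot be relaxed to weak convergence.
\end{abstract}

\section{Introduction}

Many algorithms in convex optimization generate Fej\'er monotone sequences
\cite[Chapter~5]{BC}, and one would like to know from which directions these
sequences reach their limits. Rockafellar \cite[Theorem~2.3]{Rock} addressed this
question for the proximal point algorithm in finite dimensions. Bauschke, Krishan
Lal, and Wang \cite[Theorem~3.1]{BKW} then showed that, in any Hilbert space,
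Fej\'er monotonicity and strong convergence suffice to confine the limiting
directions to a polar cone. More recently, Arakcheev and Bauschke
\cite[Theorem~5.5]{AB} extended that result to the Fej\'er* monotone sequences of
Behling et al.\ \cite{Behling}.

This note gives a simpler proof of \cite[Theorem~3.1]{BKW}. The original proof
centres the Fej\'er inequality at the \emph{limit}, which creates remainder terms
that must be estimated and summed. We centre it at the \emph{current iterate}.
There the required polarity holds exactly, at every step, and for both kinds of
directions, so it only remains to let the iterate converge.

Section~\ref{sec:aux} contains the one inequality we need, and
Section~\ref{sec:main} contains the proof, its consequences, and a comparison with
other arguments. The last two sections are supplements:
Section~\ref{sec:normed} removes the inner product, and Section~\ref{sec:weak}
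gives a counterexample for weakly convergent sequences.

We use the notation of \cite{BC} and \cite{BKW}. In what follows,
\[
\boxed{\text{$X$ is a real Hilbert space}}
\]
whose inner product, norm, and unit sphere are written $\scal{\cdot}{\cdot}$,
$\|\cdot\|$, and $\sss$, and $\NN:=\{0,1,2,\ldots\}$. The arrows $\to$ and
$\rightharpoonup$ stand for strong and weak convergence, and
\[
\boxed{\text{$\mathcal{C}\big((x_n)_\nnn\big)$ is the set of weak limits of
subsequences of $(x_n)_\nnn$.}}
\]
Given a nonempty set $Z\subseteq X$, a sequence $(x_n)_\nnn$ is
\emph{Fej\'er monotone with respect to $Z$} when
\[
(\forall z\in Z)(\forall\nnn)\quad \|x_{n+1}-z\|\leq\|x_n-z\|.
\]
We write $Z^\ominus:=\{u\in X\mid(\forall z\in Z)\ \scal{u}{z}\leq0\}$ for the
\emph{polar cone}. For $\bar z\in Z$, we put $N_Z(\bar z):=(Z-\bar z)^\ominus$,
which is the usual \emph{normal cone} when $Z$ is convex.

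\section{An auxiliary result}
\label{sec:aux}

The ball with centre $z$ and boundary point $x$ lies on one side of its tangent
hyperplane at $x$. In symbols, this classical fact reads as follows.

\begin{lemma}\label{l:tangent}
Let $x,y,z$ in $X$ satisfy $\|y-z\|\leq\|x-z\|$. Then $\scal{x-y}{z-x}\leq0$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\scal{z-y}{z-x}\leq\|z-y\|\|z-x\|\leq\scal{z-x}{z-x}$.
Subtract the last term from the first.
\end{proof}

\section{Directional asymptotics via tangent hyperplanes}
\label{sec:main}

Here is \cite[Theorem~3.1]{BKW}. The set $Z$ is assumed there to be closed and
convex, but neither property is needed.

\begin{theorem}[Bauschke--Krishan Lal--Wang]\label{t:main}
Let $Z$ be a nonempty subset of $X$, and let $(x_n)_\nnn$ be Fej\'er monotone with
respect to $Z$. If $x_n\to\bar z\in X$ and $x_{n+1}\neq x_n\neq\bar z$ for every
$\nnn$, then
\begin{equation}\label{e:main}
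\mathcal{C}\bigg(\Big(\frac{x_n-x_{n+1}}{\|x_n-x_{n+1}\|}\Big)_\nnn\bigg)
\cup
\mathcal{C}\bigg(\Big(\frac{x_n-\bar z}{\|x_n-\bar z\|}\Big)_\nnn\bigg)
\subseteq(Z-\bar z)^\ominus.
\end{equation}
When $\bar z\in Z$, the right-hand side is $N_Z(\bar z)$.
\end{theorem}
\begin{proof}
Both sequences in \eqref{e:main} have the form $u_n=(x_n-y_n)/\|x_n-y_n\|$, with
$y_n=x_{n+1}$ or $y_n=\bar z$. Let $z\in Z$. Since $\|x_n-z\|$ decreases to
$\|\bar z-z\|$, either choice satisfies $\|y_n-z\|\leq\|x_n-z\|$. Thus
$\scal{u_n}{z-x_n}\leq0$ by Lemma~\ref{l:tangent}, and so
\begin{equation}\label{e:key}
\scal{u_n}{z-\bar z}\leq\scal{u_n}{x_n-\bar z}\leq\|x_n-\bar z\|\to0.
\end{equation}
Hence $\scal{u}{z-\bar z}\leq0$ for every weak cluster point $u$ of $(u_n)_\nnn$.
\end{proof}

The finite-dimensional consequences drawn in \cite{BKW} follow by compactness.

\begin{corollary}\label{c:finite}
In the setting of Theorem~\ref{t:main}, let $X$ be finite-dimensional and let
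$\bar z\in Z$. Then, for either sequence $(u_n)_\nnn$ in \eqref{e:main}, the
distance from $u_n$ to $\sss\cap N_Z(\bar z)$ tends to $0$. In particular, if
$N_Z(\bar z)$ is a ray, then both sequences converge to its unit vector.
\end{corollary}
\begin{proof}
Every subsequence of $(u_n)_\nnn$ has a further subsequence converging to a point
of $\sss$, and this point lies in $N_Z(\bar z)$ by Theorem~\ref{t:main}.
\end{proof}

Subsequences inherit Fej\'er monotonicity, so Theorem~\ref{t:main} and
Corollary~\ref{c:finite} yield all of \cite[Corollaries~3.2--3.4]{BKW}.

\begin{remark}[Fej\'er* monotone sequences]
A sequence is \emph{Fej\'er* monotone} with respect to $Z$ if, for each $z\in Z$,
the inequality $\|x_{n+1}-z\|\leq\|x_n-z\|$ holds from some index $N(z)$ on. The
proof of Theorem~\ref{t:main}, read for $n\geq N(z)$, applies to such sequences
unchanged. Moreover, for each of the two sequences in \eqref{e:main}, it requires
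only that its own denominators be nonzero. Since a set and its closed conical hull
have the same polar cone, we also recover the two polar cone inclusions of
\cite[Theorem~5.5]{AB}.
\end{remark}

\begin{remark}[comparison and credit]\label{r:compare}\leavevmode
\begin{enumerate}
\item[(i)] The proof in \cite{BKW} expands squared distances around $\bar z$ and
telescopes the resulting inequalities \cite[Lemma~2.2]{BKW}. It then passes to the
support function of $Z-\bar z$ and treats the two sequences separately, the second
through an additional limit in $x_n-x_m$ as $m\to\infty$. It concludes with a
lemma based on weak lower semicontinuity \cite[Lemma~2.3]{BKW}. None of these
steps occurs above.

\item[(ii)] Another route is the perpendicular bisector description
\begin{equation}\label{e:bisector}
\|y-z\|\leq\|x-z\|
\quad\Leftrightarrow\quad
\big\langle x-y,\,z-\tfrac12(x+y)\big\rangle\leq0,
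\end{equation}
found in \cite[Lemma~2.7]{AB} and, in expanded form, in \cite[Lemma~2.1]{BKW}.
We have not seen the proof of \cite[Theorem~5.5]{AB}, so we compare instead with
the shortest argument we can base on \eqref{e:bisector}. That argument keeps our
points $y_n$ and uses \eqref{e:bisector} in place of Lemma~\ref{l:tangent}, which
gives the bound $\|\tfrac12(x_n+y_n)-\bar z\|$ in \eqref{e:key}. It is of similar
length, but it relies on two facts that our proof does without: the convergence
of $(y_n)_\nnn$ to $\bar z$, and the identity for a difference of squared norms.
The second is a real restriction, as Section~\ref{sec:normed} shows.

\item[(iii)] Each of our ingredients is known; the contribution is their
combination. Lemma~\ref{l:tangent} is an instance of the subgradient inequality
for the norm, and it is close in spirit to Fej\'er's description of the convex
hull by distances \cite{Fejer}. The inequality $\|\bar z-z\|\leq\|x_n-z\|$ is
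standard for Fej\'er monotone sequences. The limit in \eqref{e:key} follows the
usual proof that the graph of a normal cone operator is strong-weak sequentially
closed; compare \cite[Chapter~20]{BC}.
\end{enumerate}
\end{remark}

\section{Dropping the inner product}
\label{sec:normed}

In this section, $E$ is a real normed space and $\scal{\cdot}{\cdot}$ is the
pairing of $E$ with its dual $E^*$. We assume that $j\colon E\to E^*$ is
norm-to-norm continuous and satisfies
\[
(\forall v\in E)\quad \scal{v}{j(v)}=\|v\|^2=\|j(v)\|^2.
\]
The duality mapping of a uniformly smooth Banach space, such as $L^p$ with
$1<p<\infty$, has these properties \cite[Chapter~II]{Cio}. In a Hilbert space,
$j$ is the identity.

\begin{proposition}\label{p:normed}
Let the hypotheses of Theorem~\ref{t:main} hold with $E$ in place of $X$, and let
$u$ be a weak cluster point of either sequence in \eqref{e:main}. Then
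$\scal{u}{j(z-\bar z)}\leq0$ for every $z\in Z$.
\end{proposition}
\begin{proof}
Let $z\in Z$, and define $y_n$ and $u_n$ as before. Again
$\|y_n-z\|\leq\|x_n-z\|$, so
\[
\scal{x_n-y_n}{j(z-x_n)}=\scal{z-y_n}{j(z-x_n)}-\|z-x_n\|^2\leq0.
\]
Therefore $\scal{u_n}{j(z-\bar z)}\leq\|j(z-\bar z)-j(z-x_n)\|\to0$, and the
conclusion follows.
\end{proof}

\begin{remark}
Unlike Lemma~\ref{l:tangent}, the bisector inequality in \eqref{e:bisector} does
not carry over. In $\RR^2$ with the $3$-norm, take $x=(9,10)$, $y=(1,12)$, and
$z=0$, so that $\|x-z\|^3=\|y-z\|^3=1729$. Then $j(z-\tfrac12(x+y))$ is a positive
multiple of $(-25,-121)$, whose pairing with $x-y=(8,-2)$ is $42>0$.
\end{remark}

\section{Weak convergence is not enough: an example in $\ell^2$}
\label{sec:weak}

The last step of \eqref{e:key} uses the strong convergence of $(x_n)_\nnn$. We
finish by showing that weak convergence would not do, even when $Z$ is a line
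segment containing the limit.

\begin{example}
Let $X=\ell^2(\NN)$, with standard unit vectors $e_0,e_1,\ldots$, and let
$Z:=\{te_0\mid 0\leq t\leq1\}$. For $k\in\NN$, set $\alpha_k:=2^{-k}$ and
\[
x_{2k}:=\alpha_ke_0+(1+\alpha_k)e_{k+1},
\qquad
x_{2k+1}:=\alpha_{k+1}e_0+(1+\alpha_{k+1})e_{k+1}.
\]
Then the following hold:
\begin{enumerate}
\item[(i)] $(x_n)_\nnn$ is Fej\'er monotone with respect to $Z$, it converges
weakly to $0\in Z$, and $x_{n+1}\neq x_n\neq0$ for every $\nnn$.
\item[(ii)] $(x_{2k}-x_{2k+1})/\|x_{2k}-x_{2k+1}\|\rightharpoonup
e_0/\sqrt2\notin N_Z(0)$.
\end{enumerate}
\end{example}
\begin{proof}
(i): For $t\in[0,1]$, the quantity
\[
\|\alpha e_0+(1+\alpha)e_{k+1}-te_0\|^2=2\alpha^2+2(1-t)\alpha+1+t^2
\]
is independent of $k$ and increasing in $\alpha\geq0$. Along $(x_n)_\nnn$, the
parameter $\alpha$ takes the nonincreasing values
$\alpha_0,\alpha_1,\alpha_1,\alpha_2,\alpha_2,\ldots$, which gives Fej\'er
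monotonicity. Since $\alpha_k\to0$ and $e_k\rightharpoonup0$, we have
$x_n\rightharpoonup0$. Every term has a positive $e_0$-coordinate, and consecutive
terms differ either in that coordinate or in their support.

(ii): We have $x_{2k}-x_{2k+1}=\alpha_{k+1}(e_0+e_{k+1})$. The quotient therefore
equals $(e_0+e_{k+1})/\sqrt2$, which converges weakly to $e_0/\sqrt2$. This vector
has a positive inner product with $e_0\in Z$, so it is not in $N_Z(0)$.
\end{proof}

\end{document}
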